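# Decentralized Polynomial Feedback for Mean-Field Markov Chains: Positive Targets on Strongly Connected Graphs and Arbitrary Targets on Bidirected Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the stabilization of the forward equation of a continuous time Markov chain by polynomial density feedback. Each transition rate must be nonnegative, vanish at the target, and depend only on the densities at the two ends of its edge. Such laws were previously known for strictly positive targets on bidirected graphs. We first give an explicit quadratic law that globally stabilizes any target with strongly connected support on any strongly connected directed graph, with error $O(t^{-1/2})$. Second, we construct laws of higher degree for targets with disconnected support, provided that the graph stays strongly connected when the edges between distinct strong components of the support are removed. This covers every target on a connected bidirected graph. Third, we show that if the support has at least three vertices, then no analytic law that vanishes at the target and uses only the density at an agent's own vertex is asymptotically stabilizing.

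## I. INTRODUCTION

We consider the task of steering a large swarm of identical agents to a prescribed distribution over finitely many states. When each agent follows a continuous time Markov chain (CTMC), the swarm is described by the Kolmogorov forward equation, and the transition rates are the controls. Constant rates can stabilize any strictly positive distribution [1], but the agents then switch states forever. It is therefore natural to ask for local density feedback that vanishes at the target.

Biswal, Elamvazhuthi, and Berman [2] proved that on a *bidirected* connected graph, every *strictly positive* target is globally stabilized by a decentralized polynomial law of this kind. Polynomial laws are smooth and bounded, and they can be tuned by sum-of-squares (SOS) programming. The companion paper [3] constructs rational laws on bidirected graphs, and notes that its construction may cease to be decentralized on other graphs. The later polynomial constructions in [4], [5] also assume a bidirected graph.

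The strongest earlier result on general graphs is due to Elamvazhuthi, Biswal, and Berman [6]. They stabilize every target on every strongly connected graph, using only the density at the agent's own vertex. Their laws are not polynomial, and Theorem IV.6 below shows that laws with that structure cannot be. Related results for discrete time and for continuous state spaces appear in [7], [8], [9]. To our knowledge, the existence of polynomial laws has remained open both for one-way edges and for disconnected supports. The difficulty is that a nonnegative polynomial that vanishes at an interior point is even to leading order, so it cannot tell a small surplus from a small deficit.

This paper makes three contributions.

First, we remove the bidirectedness assumption of [2] without raising the degree or changing the Lyapunov function (Theorem IV.2). The new law comes with an explicit convergence bound, and it extends to targets with strongly connected support. For positive targets, its degree is the least possible, and its rate $t^{-1/2}$ is optimal among smooth laws that have a nondegenerate Lyapunov function (Proposition IV.7).

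Second, we treat disconnected supports under a connectivity condition (Theorem IV.3). The condition always holds on bidirected graphs, so in the setting of [2] the positivity assumption can be dropped entirely. Targets on directed graphs that violate the condition are not covered.

Third, we prove that the second density cannot be dispensed with. Analytic laws that use only the agent's own vertex fail whenever the support has three or more vertices (Theorem IV.6).

Several ingredients come from elsewhere. The form $a^2+ab+b^2$ is the flux of Zabusky and Kruskal [10], and the telescoping in Lemma IV.1 is Tadmor's entropy-conservation argument [11], applied here to a weighted digraph. The law in Theorem IV.3 imitates the principle of [6] that only overfull vertices should release agents. Its analysis uses a counting argument like those for chip-firing games [12]. Theorem IV.6 uses a subsolution, as in the theory of cooperative systems [13].

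## II. NOTATION

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a strongly connected directed graph without loops, with $M\ge2$ vertices and $N_{\mathcal E}$ edges. An edge $e=(i,j)$ has source $S(e)=i$ and target $T(e)=j$. The graph is *bidirected* if the reverse of each edge is an edge. We write $\mathcal P(\mathcal V)$ for the closed probability simplex, $\|\cdot\|$ for the $\ell^1$ norm, and $a_\pm=\max(\pm a,0)$.

A target $\mathbf x^d\in\mathcal P(\mathcal V)$ has support $\mathcal V_s=\{i:x_i^d>0\}$ and zero set $\mathcal Z=\mathcal V\setminus\mathcal V_s$. We set
$$z_i=\frac{x_i}{x_i^d}-1\quad(i\in\mathcal V_s),\qquad R=\max_{i\in\mathcal V_s}\frac1{x_i^d},\qquad q(a,b)=a^2+ab+b^2\ge0 .$$

A *component* is a strongly connected component of the subgraph induced by $\mathcal V_s$. An edge is *internal* if both of its ends lie in one component, and *crossing* if they lie in two different components. A *circulation* on a component assigns weights $w_e\ge1$ to its internal edges so that the incoming and outgoing weights at each vertex have the same sum. One is obtained by choosing a directed cycle through each internal edge and counting how often each edge is used. We fix a circulation on every component.

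For a probability vector $\pi$, let $\operatorname{Var}_\pi(\mathbf z)=\sum_i\pi_i z_i^2-(\sum_i\pi_iz_i)^2$.

## III. PROBLEM STATEMENT

Given transition rates $u_e(\mathbf x)$, the flux along $e$ is $\phi_e=u_e(\mathbf x)\,x_{S(e)}$. The closed-loop mean-field model is
$$\dot x_i=\sum_{T(e)=i}\phi_e-\sum_{S(e)=i}\phi_e,\qquad \mathbf x(0)\in\mathcal P(\mathcal V).\tag{1}$$
A law is *admissible* if each $u_e$ is Lipschitz and nonnegative on $\mathcal P(\mathcal V)$ and satisfies $u_e(\mathbf x^d)=0$. Solutions are then unique and remain in $\mathcal P(\mathcal V)$. A law is *decentralized* if each $u_e$ depends only on $x_{S(e)}$ and $x_{T(e)}$.

**Problem III.1.** Given $\mathbf x^d$, find an admissible decentralized polynomial law for which $\mathbf x^d$ is globally asymptotically stable on $\mathcal P(\mathcal V)$.

This definition of decentralization is that of [3, Problem III.4], and it is the structure of the law constructed in [2]. The problem statement of [2] instead allows the densities at $S(e)$ and its in-neighbors. On bidirected graphs our requirement is the more restrictive one. On other graphs the two differ, and we consider only the one defined above.

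## IV. ANALYSIS

### A. Quadratic feedback on directed graphs

On a bidirected graph, the leading-order fluxes along opposite edges can be made to cancel. The following identity replaces this pairwise cancellation by cancellation around cycles.

**Lemma IV.1.** *Let $C$ be a component, and let $\Delta$ be the diameter of its underlying undirected graph, with $\Delta=1$ if $|C|=1$. For every $\mathbf z\in\mathbb R^C$ and every probability vector $\pi$ on $C$,*
$$\sum_{e=(i,j)}w_e(1+z_i)\,q(z_i,z_j)(z_j-z_i)=-\frac14\sum_{e=(i,j)}w_e(z_i-z_j)^2\big[(z_i+z_j)^2+2z_j^2\big]\le-\frac{\operatorname{Var}_\pi(\mathbf z)^2}{3\Delta},\tag{2}$$
*where the sums run over the internal edges of $C$.*

*Proof.* Let $\Psi(a)=a^3+\frac34a^4$. Since $q(a,b)(b-a)=b^3-a^3$, expansion gives
$$(1+a)\,q(a,b)(b-a)=\Psi(b)-\Psi(a)-\tfrac14(a-b)^2\big[(a+b)^2+2b^2\big].$$
The $\Psi$ terms cancel when they are summed against a circulation. This proves the equality.

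For the inequality, let $\zeta(a)=a|a|$. For all real $a,b$,
$$\tfrac12(a-b)^2\le|\zeta(a)-\zeta(b)|\le|a-b|(|a|+|b|),$$
$$3\big[(a+b)^2+2b^2\big]-(|a|+|b|)^2\ge2(|a|-2|b|)^2\ge0 .$$
Hence the middle expression in (2) is at most $-\frac1{12}\sum_e(\zeta(z_i)-\zeta(z_j))^2$.

Let $D=\max_i z_i-\min_iz_i$. Join a maximizing vertex to a minimizing vertex by an undirected path of length at most $\Delta$. The Cauchy–Schwarz inequality along this path gives $\sum_e(\zeta(z_i)-\zeta(z_j))^2\ge D^4/(4\Delta)$. Finally, $\operatorname{Var}_\pi(\mathbf z)\le D^2/4$. ∎

**Theorem IV.2.** *Let $\mathcal G$ be strongly connected.*

*(a) If $\mathbf x^d$ is strictly positive, then the quadratic law*
$$u_e(\mathbf x)=\frac{w_e}{x_i^d}\big(z_i^2+z_iz_j+z_j^2\big),\qquad e=(i,j),\tag{3}$$
*solves Problem III.1. With $\Delta$ the undirected diameter of $\mathcal G$, every solution satisfies*
$$\|\mathbf x(t)-\mathbf x^d\|\le\sqrt{3\Delta/(2t)}\qquad(t>0).$$

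*(b) If the support of $\mathbf x^d$ is strongly connected, then Problem III.1 has a solution of degree at most two, and $\|\mathbf x(t)-\mathbf x^d\|=O(t^{-1/2})$ uniformly in the initial condition.*

*Proof.* (a) The law is admissible and decentralized, and its fluxes are $\phi_e=w_e(1+z_i)q(z_i,z_j)$. Let $V=\sum_ix_i^dz_i^2$, which is the Lyapunov function of [2] up to a constant factor. Since $\sum_ix_i^dz_i=0$, we have $V=\operatorname{Var}_{\mathbf x^d}(\mathbf z)$. Lemma IV.1 yields
$$\dot V=2\sum_iz_i\dot x_i=2\sum_{e=(i,j)}\phi_e(z_j-z_i)\le-\frac{2V^2}{3\Delta}.$$
Thus $V(t)\le\min\{V(0),\,3\Delta/(2t)\}$. The Cauchy–Schwarz inequality gives $\|\mathbf x-\mathbf x^d\|^2\le V$.

(b) Use (3) on the internal edges. Let $h(a)$ be the directed distance from a vertex $a$ to $\mathcal V_s$. For each $a\in\mathcal Z$, choose one outgoing edge along which $h$ decreases, and give it the rate $x_a$. Set all other rates to zero.

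The function $\Lambda=\sum_{a\in\mathcal Z}h(a)x_a$ satisfies $\dot\Lambda=-\sum_{\mathcal Z}x_a^2$. Put $V=\sum_{\mathcal V_s}x_i^dz_i^2+(2R+1)\Lambda$. The total flux entering $\mathcal V_s$ is at most $\sum_{\mathcal Z}x_a^2$, and $z_i\le R$. Therefore
$$\dot V\le-\frac2{3\Delta}\operatorname{Var}_{\mathbf x^d}(\mathbf z)^2-\sum_{\mathcal Z}x_a^2 ,$$
where $\Delta$ now refers to the support.

Since $\sum_{\mathcal V_s}x_i^dz_i=-\sum_{\mathcal Z}x_a\in[-1,0]$, we have $V\le\operatorname{Var}_{\mathbf x^d}(\mathbf z)+c\sum_{\mathcal Z}x_a$ for a constant $c$. It follows that $\dot V\le-c'V^2$ for some $c'>0$. The bound $\|\mathbf x-\mathbf x^d\|\le\sqrt V+V$ completes the proof. ∎

### B. Targets with disconnected support

A vertex of $\mathcal Z$ may be empty, so it cannot always supply the flux that Lemma IV.1 requires. A different mechanism is needed to carry agents from one component to another.

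**Theorem IV.3.** *Suppose that $\mathcal G$ remains strongly connected when the crossing edges of $\mathbf x^d$ are deleted. Then there are an even integer $m\ge4$ and a solution of Problem III.1 of degree at most $m$ for which*
$$\|\mathbf x(t)-\mathbf x^d\|\le c\,t^{-1/(m-1)}\qquad(t\ge1),$$
*with $c$ independent of the initial condition. The integer $m$ can be chosen to depend only on $M$, $N_{\mathcal E}$, and $R$.*

**Corollary IV.4.** *If $\mathcal G$ is connected and bidirected, then Problem III.1 is solvable for every $\mathbf x^d\in\mathcal P(\mathcal V)$.*

The corollary follows because an edge of $\mathcal V_s$ and its reverse put both ends in the same component, so there are no crossing edges.

We outline the proof of the theorem first. A large multiple of (3) makes each component act as a single node. The density at a vertex of $\mathcal Z$ has a known sign, and this breaks the symmetry between surplus and deficit. When a component has a surplus, a vertex of $\mathcal Z$ fed by it fills up and amplifies the outflow. When the component has a deficit, a high even power makes the outflow negligible. Lemma IV.5 shows that this halves the error between nodes in a controlled time. We then show that the imbalance within the components is a small perturbation.

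By Theorem IV.2 we may assume that $\mathcal Z\ne\emptyset$. Give the crossing edges rate zero and discard them. Call the components and the vertices of $\mathcal Z$ *nodes*, and call the remaining non-internal edges *external*. The external edges form a strongly connected multigraph on at most $M$ nodes, and every external edge that leaves a component ends in $\mathcal Z$.

Let $\mu_C=\sum_{i\in C}x_i^d$ and $\kappa=1/(2M)$. For an even $m\ge4$ and gains $K,L\ge1$, define
$$u_e=\begin{cases}K w_e\,q(z_i,z_j)/x_i^d, & e=(i,j)\text{ internal},\\[2pt] \big((1-\kappa)Lx_a+\kappa\mu_Cz_i\big)^m/x_i^d, & e=(i,a),\ i\in C,\ a\in\mathcal Z,\\[2pt] L^mx_a^{m-1}, & S(e)=a\in\mathcal Z.\end{cases}\tag{4}$$
This law is polynomial, admissible, and decentralized.

The node errors are $Y_C=\sum_{i\in C}(x_i-x_i^d)$ and $Y_a=x_a$. They satisfy
$$\sum_vY_v=0,\qquad Y_a\ge0,\qquad 0\le\mu_C+Y_C\le1.\tag{5}$$
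Put $p_C=Y_C$ and $p_a=LY_a$. Replacing each $z_i$ by its component mean $\bar z_C=Y_C/\mu_C$ turns the external fluxes into
$$f_e=\Big(1+\frac{Y_C}{\mu_C}\Big)\big((1-\kappa)p_a+\kappa p_C\big)^m\quad(e\text{ from }C\text{ to }a),\qquad f_e=p_a^m\quad(e\text{ leaving }a\in\mathcal Z).$$
Hence
$$\dot Y_v=\sum_{e\text{ into }v}f_e-\sum_{e\text{ out of }v}f_e+\xi_v,\tag{6}$$
where $\xi_v$ collects the differences $\phi_e-f_e$.

**Lemma IV.5.** *There exist an even $m\ge4$, $L\ge1$, and $\tau>0$, depending only on $M$, $N_{\mathcal E}$, and $R$, with the following property. Let $\mathbf Y(t)$, $t\ge0$, be a $C^1$ curve that satisfies (5), (6), and*
$$\|\boldsymbol\xi\|\le L^{-1}\big(\|\mathbf Y\|/(2M)\big)^m.\tag{7}$$
*If $\|\mathbf Y(0)\|=\delta>0$, then $\|\mathbf Y(t_1)\|=\delta/2$ for some $t_1\le\tau\delta^{1-m}$, and $\|\mathbf Y\|\le2\delta$ on $[0,t_1]$.*

*Proof.* **Step 1: constants.** Set
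$$b=(2N_{\mathcal E})^{-1/\kappa},\qquad A=\max\{N_{\mathcal E}R,\,1/b\},\qquad F_\varepsilon(\rho)=A\rho^{\kappa/2}+\varepsilon .$$
By continuity, we can fix $\varepsilon>0$ such that the $M$-th iterate of $F_\varepsilon$ at $0$ is less than $1/M$. Let $\Theta=\max\{1,4/\varepsilon\}$ and $\beta=(1-\kappa/2)^m$. Choose first $m$ and then $L$ so large that
$$N_{\mathcal E}R\beta+\frac1L\le\min\Big\{\frac\varepsilon2,\frac1{8M\Theta}\Big\},\qquad\frac{2(N_{\mathcal E}R+3)}{L\kappa^m}\le\varepsilon.\tag{8}$$

**Step 2: normalization.** Let $t_1\in(0,\infty]$ be the first time at which $\|\mathbf Y\|=\delta/2$. We work on $[0,t_1)$. Let $s=\max_vp_v$. By (5), the positive parts and the negative parts of $\mathbf Y$ each sum to $\|\mathbf Y\|/2$. Therefore
$$s\ge\frac{\|\mathbf Y\|}{2M}\ge\frac\delta{4M},\qquad \kappa p_C\ge-\frac s2 .$$

Define
$$\theta=\frac1\delta\int_0^ts^m\,dt',\qquad g_e=\frac{f_e}{s^m},\qquad\sigma_v=\Big(\frac{(p_v)_+}{s}\Big)^m .$$
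Then $\sigma_v\in[0,1]$ and $\max_v\sigma_v=1$. A prime will denote $d/d\theta$. By (6) and (7), $Y_v'/\delta$ equals the net inflow of $g$ into $v$, up to an error of size at most $1/L$.

For an edge leaving $a\in\mathcal Z$, we have $g_e=\sigma_a$. For an edge from $C$ to $a$, put $r=\sigma_C^{1/m}$. Since $1-\kappa\ge1/2$,
$$|(1-\kappa)p_a+\kappa p_C|/s\le1-\kappa+\kappa r .$$
If $r\le1/2$, the right side is at most $1-\kappa/2$. If $r\ge1/2$, it is at most $e^{-\kappa(1-r)}\le r^{\kappa/2}$. Also $0\le1+Y_C/\mu_C\le R$. Thus, for every external edge $e$ leaving a node $v$,
$$0\le g_e\le R,\qquad g_e\le R\big(\sigma_v^{\kappa/2}+\beta\big).\tag{9}$$
If $e$ goes from $C$ to $a$ and $Y_C\ge0$, then the weighted arithmetic–geometric mean inequality and $p_a\ge0$ give
$$g_e\ge\sigma_a^{1-\kappa}\sigma_C^\kappa,\qquad g_e\ge\kappa^m\sigma_C.\tag{10}$$

**Step 3: deficits grow slowly.** When $Y_C<0$, we have $\sigma_C=0$. By (8) and (9), almost everywhere,
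$$\big((Y_C)_-\big)'\le\delta\Big(N_{\mathcal E}R\beta+\frac1L\Big)\le\frac{\delta}{8M\Theta}.\tag{11}$$
Since $\|\mathbf Y\|=2\sum_C(Y_C)_-$, it follows that $\|\mathbf Y\|\le5\delta/4$ as long as $\theta\le\Theta$.

We claim that $\theta<\Theta$ throughout $[0,t_1)$. Suppose instead that $\theta$ reaches $\Theta$ before $t_1$. If every component had $Y_C\ge0$ at some $\theta\in[0,\Theta]$, then (11) would give $\|\mathbf Y\|\le\delta/4$ at $\theta=\Theta$, contrary to the definition of $t_1$. So some component $C_0$ has $Y_{C_0}<0$ on all of $[0,\Theta]$.

Let $\rho_v$ be the average of $\sigma_v$ over $\theta\in[0,\Theta]$. Then
$$\rho_{C_0}=0,\qquad\sum_v\rho_v\ge1.\tag{12}$$

**Step 4: small averages propagate upstream.** We show that
$$\rho_{v'}\le F_\varepsilon(\rho_v)\quad\text{for every external edge }e\text{ from }v'\text{ to }v.\tag{13}$$

First let $v'\in\mathcal Z$, so that $\rho_{v'}$ is the average of $g_e$. Since $|Y_v|\le\delta$, the average inflow to $v$ exceeds the average outflow by at most $2/\Theta+1/L$. By (9), Jensen's inequality, and (8),
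$$\rho_{v'}\le N_{\mathcal E}R\big(\rho_v^{\kappa/2}+\beta\big)+\frac2\Theta+\frac1L\le F_\varepsilon(\rho_v).$$

Now let $v'=C$, so that $v=a\in\mathcal Z$. Consider the Lipschitz function
$$H=\big(b^{1/m}(Y_C)_+-p_a\big)_+ .$$
Where $H>0$, we have $Y_C>0$ and $\sigma_a<b\sigma_C$. The first bound in (10) then gives $g_e\ge2N_{\mathcal E}\sigma_a$, so the total outflow of $a$ is at most $g_e/2$. The second bound gives
$$p_a'\ge\delta\big(L\kappa^m\sigma_C/2-1\big).$$
Moreover, $|Y_C'|\le\delta(N_{\mathcal E}R+1)$, and $H'=0$ almost everywhere on $\{H=0\}$. Hence, almost everywhere,
$$H'\le\delta\big(N_{\mathcal E}R+2-\tfrac12L\kappa^m\sigma_C\mathbf 1_{\{H>0\}}\big).$$
Integrate over $[0,\Theta]$, using $H(0)\le\delta$, $H\ge0$, and $\Theta\ge1$. By (8), the average of $\sigma_C\mathbf 1_{\{H>0\}}$ is at most $\varepsilon$. On $\{H=0\}$ we have $\sigma_C\le\sigma_a/b$. Thus $\rho_C\le\rho_a/b+\varepsilon\le F_\varepsilon(\rho_a)$, which proves (13).

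**Step 5: conclusion.** Every node has a directed path of length less than $M$ to $C_0$. The map $F_\varepsilon$ is increasing, and so is the sequence of its iterates at $0$. By (13) and the choice of $\varepsilon$, we get $\rho_v<1/M$ for all $v$. This contradicts (12) and proves the claim.

Since $d\theta/dt\ge\delta^{m-1}(4M)^{-m}$, the lemma holds with $\tau=\Theta(4M)^m$. ∎

*Proof of Theorem IV.3.* Fix $m$ and $L$ as in Lemma IV.5. It remains to choose $K$. The constants $c_1,c_2$ below do not depend on $K$.

Let $\operatorname{Var}_C$ be the variance of $(z_i)_{i\in C}$ under the weights $x_i^d/\mu_C$. Define
$$\omega^2=\sum_C\mu_C\operatorname{Var}_C=\sum_C\sum_{i\in C}x_i^d(z_i-\bar z_C)^2,\qquad N=\|\mathbf Y\|+\omega .$$
The quantity $N$ is a norm of $\mathbf x-\mathbf x^d$, and $|z_i-\bar z_C|\le\sqrt R\,\omega$.

Each external flux is a polynomial in $\mathbf x-\mathbf x^d$ whose monomials have degree at least $m$. On the simplex it is therefore $O(N^m)$, and the mean value theorem gives $|\phi_e-f_e|=O(N^{m-1}\omega)$.

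Next, $\frac{d}{dt}\omega^2=2\sum_C\sum_{i\in C}(z_i-\bar z_C)\dot x_i$. By Lemma IV.1, the internal edges contribute at most
$$-\frac{2K}{3M}\sum_C\operatorname{Var}_C^2\le-\frac{2K}{3M}\,\omega^4 .$$
The external edges contribute $O(\omega N^m)$. So there is a constant $c_1>0$ such that
$$\|\dot{\mathbf Y}\|\le c_1N^m,\qquad\|\boldsymbol\xi\|\le c_1N^{m-1}\omega,\qquad\dot\omega\le-\frac K{3M}\omega^3+c_1N^m\quad(\omega>0).\tag{14}$$

Choose $\eta\in(0,1]$ with $c_12^{m-1}\eta\le L^{-1}(2M)^{-m}$, and let $\Gamma=\{\omega\le\eta\|\mathbf Y\|\}$. In $\Gamma$ we have $N\le2\|\mathbf Y\|$, so (7) holds there.

Outside $\Gamma$ we have $N\le2\omega/\eta$. Since $\omega$ is bounded on the simplex and $m\ge3$, this gives $N^m\le c_2\omega^3$. Take $K\ge3M(1+2c_1c_2)$. By (14), outside $\Gamma$,
$$\dot\omega\le-\omega^3,\qquad\frac d{dt}\big(\omega-\eta\|\mathbf Y\|\big)\le-\omega^3\quad\text{a.e.}$$
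The second inequality shows that $\Gamma$ is forward invariant.

Let $t_0\in[0,\infty]$ be the first time at which the solution lies in $\Gamma$. If $t_0>0$, the first inequality gives
$$N(t)\le\frac2\eta\min\{\omega(0),(2t)^{-1/2}\}\qquad\text{for finite }t\in(0,t_0].\tag{15}$$

Suppose that $t_0<\infty$, and let $\delta=\|\mathbf Y(t_0)\|$. If $\delta=0$, the solution is at $\mathbf x^d$. Otherwise, apply Lemma IV.5 successively at the levels $\delta_k=2^{-k}\delta$. During stage $k$,
$$\|\mathbf Y\|\le2\delta_k,\qquad t-t_0\le\tau\sum_{j\le k}\delta_j^{1-m}\le2\tau\delta_k^{1-m}.$$
The stages cover $[t_0,\infty)$, since by uniqueness the equilibrium is not reached in finite time. Consequently,
$$N(t)\le4\min\Big\{N(t_0),\ \Big(\frac{2\tau}{t-t_0}\Big)^{1/(m-1)}\Big\}\qquad(t>t_0).\tag{16}$$

Together, (15) and (16) give $N(t)\le(8/\eta)N(0)$ for all $t$, which proves stability. For the decay bound at a time $t\ge1$, use the second term in (16) if $t_0\le t/2$. If $t_0>t/2$, use (15) and, when $t>t_0$, the first term in (16). ∎

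### C. Limits of smooth feedback

The next result explains why the laws above use both ends of an edge, whereas those of [6] use only one.

**Theorem IV.6.** *Suppose that $|\mathcal V_s|\ge3$. Let $u_e(\mathbf x)=k_e(x_{S(e)})$, where each $k_e:[0,1]\to[0,\infty)$ is Lipschitz and is real analytic at $x^d_{S(e)}$. If all fluxes vanish at $\mathbf x^d$, then $\mathbf x^d$ is not locally asymptotically stable.*

*Proof.* Let $\mathbf y=\mathbf x-\mathbf x^d$, and write $\phi_e=h_e(y_{S(e)})$, so that (1) becomes $\dot{\mathbf y}=\mathbf F(\mathbf y)$. Near $0$, each $h_e$ either vanishes identically or equals $c\,y^n(1+O(y))$ with $c>0$ and $n\ge1$. If $S(e)\in\mathcal V_s$, then $h_e\ge0$ on both sides of $0$, so $n$ is even. Hence there is $\epsilon\in(0,1/R)$ such that every $h_e$ is nondecreasing on $[0,\epsilon]$ and
$$h_e(-y')\ge h_e(y)\qquad\text{if }S(e)\in\mathcal V_s\text{ and }0\le2y\le y'\le\epsilon.\tag{17}$$

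Fix $s\in(0,\epsilon)$. For small $\lambda>0$, the map $\mathbf y\mapsto\mathbf y+\lambda\mathbf F(\mathbf y)$ sends the set $\{\mathbf y\ge0,\ \sum_iy_i=s\}$ into itself. By Brouwer's theorem, this set contains a point $\mathbf b$ with $\mathbf F(\mathbf b)=0$. Choose $r\in\mathcal V_s$ for which $b_r$ is smallest. Since $|\mathcal V_s|\ge3$, we have $b_r\le s/3$.

Consider
$$\Omega=\Big\{\mathbf y:\ \sum_iy_i=0,\ \ y_i\ge b_i\text{ for all }i\ne r\Big\}.$$
On $\Omega$ we have $y_r\le-(s-b_r)\le-2s/3\le-2b_r$.

Suppose that $\mathbf y\in\Omega$, $\|\mathbf y\|_\infty<\epsilon$, and $y_i=b_i$ for some $i\ne r$. The fluxes out of $i$ are the same as at $\mathbf b$. By monotonicity and (17), the fluxes into $i$ are at least as large as at $\mathbf b$. So $F_i(\mathbf y)\ge F_i(\mathbf b)=0$.

Nagumo's theorem [14] states that a solution of a Lipschitz system cannot leave a closed convex set in a region where the vector field lies in the tangent cone of that set. Thus solutions stay in $\Omega$ while $\|\mathbf y\|_\infty<\epsilon$.

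Start from $y_i=b_i$ for $i\ne r$ and $y_r=-(s-b_r)$. This corresponds to a point of $\mathcal P(\mathcal V)$ within distance $2s$ of $\mathbf x^d$. The solution either reaches $\|\mathbf y\|_\infty=\epsilon$ or satisfies $|y_r|\ge2s/3$ forever. Since $s$ is arbitrarily small, $\mathbf x^d$ is not asymptotically stable. ∎

Exponential stability was raised as a question in [2]. The following elementary observation rules it out for smooth laws, and it shows in what sense Theorem IV.2(a) is optimal.

**Proposition IV.7.** *Let $\mathbf x^d$ be strictly positive, and let $u$ be an admissible law, not necessarily decentralized.*

*(a) If $u$ is affine, then it vanishes on the simplex. If $u$ is $C^2$, then no nonconstant solution is $o(t^{-1})$-close to $\mathbf x^d$ as $t\to\infty$.*

*(b) Suppose that $u$ is $C^3$. Suppose also that, near $\mathbf x^d$ in the simplex, there is a $C^3$ function $V$ with a nondegenerate minimum at $\mathbf x^d$ and $\dot V\le0$. Then every nonconstant solution that converges to $\mathbf x^d$ satisfies $\|\mathbf x(t)-\mathbf x^d\|\ge c\,t^{-1/2}$ for some $c>0$ and all large $t$.*

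*Proof.* Each $u_e$ attains its minimum at the relative interior point $\mathbf x^d$. Its value and its derivative along the simplex therefore vanish there, which settles the affine case. With $\mathbf y=\mathbf x-\mathbf x^d$, a $C^2$ law gives $\|\dot{\mathbf y}\|\le c\|\mathbf y\|^2$. So $1/\|\mathbf y\|$ grows at most linearly, which proves (a).

For (b), normalize $V(\mathbf x^d)=0$. Taylor expansion gives $\dot V=P_3(\mathbf y)+O(\|\mathbf y\|^4)$, where $P_3$ is a homogeneous cubic. Since $\dot V\le0$ and $P_3$ is odd, $P_3=0$. As $V$ is comparable to $\|\mathbf y\|^2$, we obtain $\dot V\ge-cV^2$ near $\mathbf x^d$. So $1/V$ grows at most linearly. ∎

## V. COMPUTATIONAL ASPECTS AND EXAMPLES

Law (3) requires no optimization. One shortest return path for each edge yields integer weights $1\le w_e\le N_{\mathcal E}$. Moreover, $q$ and the negative of the middle expression in (2) are explicit sums of squares. For a positive target, the SOS synthesis problem of [2] therefore has a stabilizing solution of degree two on every strongly connected graph.

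The cross term in (3) is the essential change. The law of [2] has fluxes $(1+z_i)\big[(x_i-x_i^d)^2+(x_j-x_j^d)^2\big]$. On the directed three-cycle with the uniform target, at $\mathbf z=(0,s,-s)$, these fluxes give $\dot V=-\frac29(2s^3+5s^4)$ for the function $V$ of Theorem IV.2(a). This is positive for small $s<0$. In contrast, (3) works on every directed cycle with $w_e=1$. On five vertices it gives $\|\mathbf x(t)-\mathbf x^d\|\le\sqrt{3/t}$ for every positive target and every initial condition.

On the five-vertex bidirected chain of [2], the target $(\frac13,0,\frac13,0,\frac13)$ cannot be stabilized by constant rates [4]. By Theorem IV.6, it also cannot be stabilized by an admissible polynomial law that uses only the agent's own vertex. Law (4) stabilizes it. The degree supplied by our proof is very large, and we have not tried to reduce it.

## VI. CONCLUSION

We have shown that decentralized polynomial feedback that vanishes at equilibrium does not require two-way edges. A quadratic law stabilizes every target with strongly connected support on every strongly connected graph. Laws of higher degree stabilize disconnected supports whenever deleting the crossing edges preserves strong connectivity, and in particular on all connected bidirected graphs. For supports with at least three vertices, analytic feedback from the agent's own vertex alone is insufficient.

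Two questions remain open. The first is whether Problem III.1 is always solvable when the crossing edges are needed for strong connectivity. The second is whether the degree in Theorem IV.3 can be bounded independently of the graph and the target.
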